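# Diffusion Least-Mean Squares With Adaptive Combiners: Small-Stepsize Limit and Capture by Noisy Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine what the adaptive combiner of Takahashi, Yamada, and Sayed learns when the least-mean squares (LMS) stepsize $\mu$ is small. For independent data with finite moments, the combination weights follow an explicit differential equation on the time scale $\mu^{-2}$, as long as its solution stays positive. The weights are not assumed independent of the estimates. The relative-variance rule, which has been used as the limit of this combiner, is an equilibrium of the equation if and only if the network is complete. The effect of this discrepancy can be unbounded. We construct arbitrarily large bounded-degree networks in which, on this time scale and as $\mu\to0$, a bounded number of noisy nodes takes control. Every other node then has a mean-square deviation that exceeds its noncooperative value by any prescribed factor, whereas keeping the initial weights would reduce it by a factor proportional to the network size. The gain from cooperation can also remain bounded when all nodes are identical.

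**Index Terms**—Adaptive combiners, adaptive networks, averaging, diffusion, distributed estimation, Perron vector.

## I. INTRODUCTION

In a diffusion network, every node runs an adaptive filter and averages its estimate with those of its neighbors [2], [3]. For static weights and a small stepsize, the mean-square deviation (MSD) depends on the weights only through the Perron vector of the combination matrix, to first order [4]–[6]. When this vector is spread over all $N$ nodes, cooperation reduces the MSD by a factor of order $N$.

Takahashi, Yamada, and Sayed [1] proposed learning the weights online, so that noisy nodes are discounted. Each node descends the variance of its combined estimate. The required covariance matrix is unknown, and they replace it by the Gram matrix of the latest *increments* of the neighboring estimates. Their analysis treats the weights as independent of the estimates and approximates the mean of this Gram matrix by a diagonal matrix. The resulting steady-state weights [1, eq. (38)] are now called the relative-variance rule [7], [8]. The same limit was later obtained for a related combiner under similar assumptions [9].

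An increment, however, contains a combination step as well as an adaptation step. The weights therefore shape the statistic from which they are learned. Such feedback was seen to hamper other combiners in the simulations of [10]. In this paper, we ask where it leads the combiner of [1], and whether learning the weights can be worse than not cooperating at all.

We study the algorithm of [1], including its normalized stepsize, with independent data and a common LMS stepsize $\mu\to0$. The results concern times $i=\lfloor\tau/\mu^2\rfloor$ with $\tau$ fixed. This is the scale on which the weights move, and it is much longer than the time constant $1/\mu$ of the filters. We derive a limiting differential equation, with error bounds for the weights and the MSD that hold while its solution stays positive. We show that the relative-variance rule is an equilibrium only on complete networks. We then construct networks, lines among them, on which adaptation is worse than no cooperation by an arbitrary factor. To our knowledge, neither the limit equation nor this failure has been described before.

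Locally optimal weights are known to be globally inefficient in models of social learning where the agents know the true covariances [11], [12]. The effect found here has a different origin: it comes from using increments, and the true covariances would exclude it (Remark 5.6). We use three established ideas: averaging for stochastic approximation [13], the centroid decomposition of diffusion [6], and the fact that persistently imbalanced weights concentrate influence [14].

Section II recalls the algorithm. Section III derives its limit, and Section IV examines the relative-variance rule. Section V proves the capture result, and Section VI concludes.

### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|X\|_r\triangleq(\mathrm E|X|^r)^{1/r}$. Transposition and conjugate transposition are $(\cdot)^T$ and $(\cdot)^*$. The all-ones vector is $\mathbb 1$, and $\operatorname{osc}X$ is the largest distance between two rows of $X$. The constant $C$ may change from line to line.

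## II. DIFFUSION LMS WITH ADAPTIVE COMBINERS

The network is connected and undirected. The neighborhood $\mathcal N_k$ of node $k$ contains $k$ and has $n_k$ elements. Node $k$ observes a row vector $u_{k,i}\in\mathbb C^{1\times M}$ and the scalar $d_k(i)=u_{k,i}w^o+v_k(i)$.

*Assumption 2.1 (Data model):* The variables $u_{k,i}$ and $v_k(i)$ are mutually independent, have distributions that do not depend on $i$, and have finite moments of all orders. Moreover, $R_k\triangleq\mathrm E\,u_{k,i}^*u_{k,i}$ is positive definite, and $v_k(i)$ has mean zero and variance $\sigma_k^2>0$.

Let $a_{k\ell}$ be the weight that node $k$ gives to node $\ell$; this is $c_{\ell k}$ in [1]. Let $\mathcal A$ be the set of row-stochastic matrices $A=[a_{k\ell}]$ with $a_{k\ell}>0$ exactly when $\ell\in\mathcal N_k$. The Perron vector $p=p(A)$ is defined by $p^TA=p^T$ and $p^T\mathbb 1=1$.

Starting from $\psi_{k,-1}=0$ and a fixed $A_0\in\mathcal A$, the nodes compute

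$$
\phi_{k,i-1}=\sum_{\ell}a_{k\ell}(i)\,\psi_{\ell,i-1},\qquad
\psi_{k,i}=\phi_{k,i-1}+\mu u_{k,i}^*\big(d_k(i)-u_{k,i}\phi_{k,i-1}\big).\tag{1}
$$

Let $\Delta_i$ have rows $(\psi_{k,i}-\psi_{k,i-1})^T$. For an $N\times N$ matrix $\Gamma$, set

$$
[\Pi\Gamma]_{k\ell}\triangleq\Gamma_{k\ell}-\frac1{n_k}\sum_{j\in\mathcal N_k}\Gamma_{kj}\quad\text{for }\ell\in\mathcal N_k,
$$

and let the other entries be zero. With constants $\alpha\in(0,1)$ and $\varepsilon>0$, the combiner [1, eqs. (16), (18)] is

$$
[g_{k\ell}(i)]=\Pi\big(A_i\operatorname{Re}(\Delta_i\Delta_i^*)\big),\qquad
a_{k\ell}(i+1)=a_{k\ell}(i)-\frac{\alpha\min_{j\in\mathcal N_k}a_{kj}(i)}{\max_j|g_{kj}(i)|+\varepsilon}\,g_{k\ell}(i).\tag{2}
$$

This update keeps $A_i$ in $\mathcal A$. The Combine-then-Adapt (CTA) algorithm outputs $\psi_{k,i}$, and the Adapt-then-Combine (ATC) algorithm outputs $\phi_{k,i}$. We write $\mathrm{MSD}_k(i)$ for the mean-square distance from either output to $w^o$.

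Put $s_k\triangleq\sigma_k^2\operatorname{Tr}R_k$ and $S\triangleq\operatorname{diag}\{s_k\}$. The relative-variance rule is the matrix $\hat A\in\mathcal A$ with

$$
\hat a_{k\ell}=\frac{q_k}{s_\ell}\quad(\ell\in\mathcal N_k),\qquad q_k\triangleq\Big(\sum_{\ell\in\mathcal N_k}s_\ell^{-1}\Big)^{-1}.\tag{3}
$$

The following known values serve as benchmarks [4], [5]. Suppose that all $R_k$ are equal. To first order in $\mu$, a node working alone has steady-state MSD $\frac{\mu M}{2}\sigma_k^2$. With a static matrix $A\in\mathcal A$, every node has steady-state MSD $\frac{\mu M}2J(A)$, where

$$
J(A)\triangleq\sum_kp_k(A)^2\sigma_k^2.\tag{4}
$$

Uniform weights give $p_k\propto n_k$, and (3) gives $p_k\propto1/(s_kq_k)$. Both rules thus achieve $J=O(1/N)$ if the degrees are bounded and the variances lie in a fixed compact subset of $(0,\infty)$.

## III. SMALL-STEPSIZE ANALYSIS

This section approximates (1)–(2) by a differential equation. The network, the data distribution, $\alpha$, and $\varepsilon$ are fixed while $\mu\to0$, and constants may depend on them. We write $X=O_*(a)$ if $\|X\|_r=O(a)$ for every $r\ge2$, uniformly in the time index.

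### A. The Averaged Equation and a Moment Inequality

For $A\in\mathcal A$, define

$$
K(A)\triangleq S+\sum_{t\ge0}(A^{t+1}-A^t)\,S\,(A^{t+1}-A^t)^T,\qquad\Gamma(A)\triangleq AK(A).\tag{5}
$$

The matrix $\mu^2K$ will turn out to be the covariance of the increments. Since $A-\mathbb 1p^T$ has spectral radius less than one, $K$ and $p$ are smooth on $\mathcal A$. The averaged equation is

$$
\frac{dA}{d\tau}=V(A),\qquad V_{k\ell}(A)\triangleq-\frac\alpha\varepsilon\Big(\min_{j\in\mathcal N_k}a_{kj}\Big)[\Pi\Gamma(A)]_{k\ell},\qquad A(0)=A_0.\tag{6}
$$

Throughout this section, we suppose that $A(\tau)\in\mathcal A$ on $[0,T]$. We need the following standard inequality (see [15]).

*Lemma 3.1:* If $r\ge2$ and the random vectors $X,Y\in L^r$ satisfy $\mathrm E[Y|X]=0$, then $\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2$.

*Proof:* The function $t\mapsto\|X+tY\|_r^2$ has derivative zero at $t=0$. By Hölder's inequality, its second derivative is at most $2(r-1)\|Y\|_r^2$. ∎

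### B. Moment Bounds

Choose $c>0$ such that all nonzero entries of $A(\tau)$ are at least $2c$ on $[0,T]$. Let $\mathcal A_c\subset\mathcal A$ consist of the matrices whose nonzero entries are at least $c$. We first analyze a *safeguarded* algorithm. It rejects the update (2), and sets $A_{i+1}=A_i$, if $|\Delta_i|^2>\mu$ or if the proposed matrix lies outside $\mathcal A_c$. Thus

$$
|A_{i+1}-A_i|\le C\min\{\mu,|\Delta_i|^2\}.\tag{7}
$$

The safeguard will be removed below.

Let $X_i$ have rows $(\psi_{k,i}-w^o)^T$, and let $\zeta_i$ have rows $(u_{k,i}^*v_k(i))^T$. Let $\mathcal F_i$ be generated by the data up to time $i$. Then $A_i$ is $\mathcal F_{i-1}$-measurable, and

$$
X_i=A_iX_{i-1}+\mu\xi_i,\qquad\|\xi_i-\zeta_i\|_r\le C\|X_{i-1}\|_r,\qquad\mathrm E\,\zeta_i\zeta_i^*=S.\tag{8}
$$

Every product of $N$ matrices from $\mathcal A_c$ has all entries at least $c^N$. Hence a product of $t$ such matrices multiplies $\operatorname{osc}$ by at most $C\rho^t$, for some $\rho<1$. Set $B_i\triangleq1+\max_{j\le i}\|X_j\|_r$, which is finite. Iterating (8) from $\operatorname{osc}X_{-1}=0$ gives

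$$
\|\operatorname{osc}X_i\|_r\le C\mu B_{i-1}.\tag{9}
$$

Next consider the centroid $\bar X_i\triangleq X_i^Tp(A_i)$, with $A_{-1}=A_0$. Put $\bar R_i\triangleq\sum_kp_k(A_i)R_k$, and let $\gamma_i$ be $\xi_i^Tp(A_i)$ minus its conditional mean given $\mathcal F_{i-1}$. Then

$$
\bar X_i=(I-\mu\bar R_i)\bar X_{i-1}+\mu\gamma_i+e_i,\qquad|e_i|\le C\mu\operatorname{osc}X_{i-1}.\tag{10}
$$

The remainder $e_i$ has two sources. One is the replacement of each $\phi_{k,i-1}-w^o$ by $\bar X_{i-1}$ in the conditional mean. The other is $X_{i-1}^T(p(A_i)-p(A_{i-1}))$, in which the second factor has zero sum and is $O(\mu)$ by (7).

Let $c_1$ be the smallest eigenvalue among all $R_k$. Apply Lemma 3.1 to the first two terms of (10), and include $e_i$ by means of $(a+b)^2\le(1+c_1\mu)a^2+(1+1/(c_1\mu))b^2$. For small $\mu$, this yields

$$
\|\bar X_i\|_r^2\le(1-c_1\mu)\|\bar X_{i-1}\|_r^2+C\mu^2B_{i-1}^2.
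$$

Therefore $\|\bar X_i\|_r^2\le e^{-c_1\mu i}|w^o|^2+C\mu B_{i-1}^2$. Together with (9), this gives $B_i\le C+C\sqrt\mu\,B_i$, so $B_i\le C$ for small $\mu$. We conclude that

$$
\|X_i\|_r^2\le C(\mu+e^{-c_1\mu i}),\qquad\operatorname{osc}X_i=O_*(\mu),\qquad\Delta_i=O_*(\mu).\tag{11}
$$

In particular, every proposed change of the weights is $O_*(\mu^2)$.

### C. Behavior of the Weights

Let $h=\lceil\mu^{-1/4}\rceil$ and $i_0=\lceil\mu^{-3/2}\rceil$. For $i\ge i_0$, expand $\Delta_i=(A_i-I)X_{i-1}+\mu\xi_i$ over $h$ steps:

$$
\frac{\Delta_i}\mu=\xi_i+\sum_{t=0}^{h-1}(A_i-I)A_{i-1}\cdots A_{i-t}\,\xi_{i-1-t}+O_*(\rho^h).
$$

The $t$th coefficient has norm at most $C\rho^t$. By (8) and (11), replacing $\xi$ by $\zeta$ therefore costs $O_*(\sqrt\mu)$. Replacing every weight matrix by $\bar A\triangleq A_{i-h}$ costs $O_*(h^3\mu^2)$. Hence

$$
\frac{\Delta_i}\mu=W_i+O_*(\sqrt\mu),\qquad W_i\triangleq\zeta_i+\sum_{t=0}^{h-1}(\bar A^{t+1}-\bar A^t)\,\zeta_{i-1-t}.
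$$

The matrix $\bar A$ is $\mathcal F_{i-h-1}$-measurable, while the noise terms in $W_i$ are independent of $\mathcal F_{i-h-1}$. It follows that $\mathrm E[W_iW_i^*|\mathcal F_{i-h-1}]=K(\bar A)+O(\rho^h)$. The denominator in (2) is $\varepsilon+O_*(\mu^2)$, so the proposed change of $A_i$ equals

$$
\mu^2\big(V(A_i)+Y_i\big)+O_*(\mu^{5/2}),
$$

where $Y_i=O_*(1)$ is $\mathcal F_i$-measurable and $\mathrm E[Y_i|\mathcal F_{i-h-1}]=0$.

Along each residue class modulo $h+1$, the $Y_i$ are martingale differences. Lemma 3.1 and Doob's inequality, applied entrywise, show that the largest partial sum of $\mu^2Y_i$ up to time $T/\mu^2$ is $O_*(\mu\sqrt h)$. The first $i_0$ steps contribute $O_*(\sqrt\mu)$.

Consequently, up to and including the first rejected proposal, the weights differ from $A_0+\mu^2\sum_{j<i}V(A_j)$ by at most a single random variable $Z=O_*(\sqrt\mu)$. Since $V$ is Lipschitz on $\mathcal A_c$, Gronwall's inequality places them within $C(Z+\mu^2)$ of $A(\mu^2i)$.

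A rejection before time $T/\mu^2$ thus requires either $C(Z+\mu^2)\ge c$ or $|\Delta_i|^2>\mu$ for some $i$. By Markov's inequality with large $r$ and a union bound, its probability is $O(\mu^n)$ for every $n$. Outside this event, the safeguarded and original algorithms coincide. As the weights are bounded, both algorithms satisfy

$$
\max_{i\le T/\mu^2}|A_i-A(\mu^2i)|=O_*(\sqrt\mu).\tag{12}
$$

### D. Mean-Square Performance

Fix $\tau\in(0,T]$, and put $i=\lfloor\tau/\mu^2\rfloor$, $p=p(A(\tau))$, and $\bar R=\sum_kp_kR_k$. For $i-i_0<j\le i$, relations (10)–(12) give, for the safeguarded algorithm,

$$
\bar X_j=(I-\mu\bar R)\bar X_{j-1}+\mu\zeta_j^Tp+\mu\gamma_j'+O_*(\mu^2),
$$

where the $\gamma'_j=O_*(\sqrt\mu)$ are martingale differences. When we iterate this recursion, the last two terms each contribute $O(\mu)$ in $L^2$, and the initial term is exponentially small. Thus, in $L^2$,

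$$
\bar X_i=\mu\sum_{t=0}^{i_0-1}(I-\mu\bar R)^t\zeta_{i-t}^Tp+O(\mu).
$$

The vectors $\zeta_j^Tp$ are independent and centered, with covariance $\sum_kp_k^2\sigma_k^2R_k$. The error of either output differs from $\bar X_i$ by at most $\operatorname{osc}X_i$. Summing the geometric series, we obtain

$$
\mathrm{MSD}_k(i)=\frac\mu2\operatorname{Tr}\Big[\Big(\sum_\ell p_\ell R_\ell\Big)^{-1}\sum_\ell p_\ell^2\sigma_\ell^2R_\ell\Big]+O(\mu^{3/2}).\tag{13}
$$

It remains to remove the safeguard. For the original algorithm, let $b_j$ be the largest row norm of $X_j$, which is the block maximum norm used in [1]. Convexity of the weights gives

$$
b_j\le\max\{1,\mu\max_k|u_{k,j}|^2\}\,b_{j-1}+\mu|\zeta_j|.
$$

The first factor is independent of $b_{j-1}$ and has $L^4$ norm $1+O(\mu^4)$. Hence $\|b_i\|_4=O(1/\mu)$. By the Cauchy–Schwarz inequality, the rejection event contributes less than any power of $\mu$ to the MSD of either algorithm. We have proved the following.

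*Theorem 3.2 (Small-Stepsize Limit):* Let Assumption 2.1 hold, and suppose that the solution of (6) stays in $\mathcal A$ on $[0,T]$. As $\mu\to0$, the weights of algorithm (1)–(2) satisfy (12). For each fixed $\tau\in(0,T]$, the CTA and ATC outputs of every node satisfy (13), with $i=\lfloor\tau/\mu^2\rfloor$ and $p=p(A(\tau))$.

## IV. EQUILIBRIUM ANALYSIS

### A. The Relative-Variance Rule

A matrix $A\in\mathcal A$ is an equilibrium of (6) exactly when each row $k$ of $\Gamma(A)$ is constant on $\mathcal N_k$. In that case,

$$
D_k\triangleq[AK]_{kk}-[AKA^T]_{kk}=0\quad\text{for all }k.
$$

We test this condition at $A=\hat A$. Fix $k$, let $x_t$ be the $k$th row of $A^tS^{1/2}$, and put $y_t=x_t-x_{t-1}$. By (3), $\langle x_1,x_0\rangle=|x_1|^2=q_k$. Definition (5) then gives

$$
D_k=\sum_{t\ge1}\big(\langle y_{t+1},y_t\rangle-|y_{t+1}|^2\big)\le\langle y_2,x_1\rangle-\langle y_2,x_0\rangle-\tfrac12|y_2|^2,
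$$

where each term with $t\ge2$ was bounded by $\frac12(|y_t|^2-|y_{t+1}|^2)$. Furthermore,

$$
\langle y_2,x_1\rangle=\tfrac12\big(|x_2|^2-q_k-|y_2|^2\big),\qquad|x_2|^2\le[Aq]_k,\qquad\langle y_2,x_0\rangle=[Aq]_k-q_k.
$$

The middle relation is Jensen's inequality. The last one uses $a_{\ell k}s_k=q_\ell$ for $\ell\in\mathcal N_k$. Hence $D_k\le\frac12(q_k-[Aq]_k)-|y_2|^2$. Averaging with the Perron vector cancels the first term:

$$
\sum_kp_kD_k\le-\sum_{k,\ell}p_ks_\ell\,[\hat A^2-\hat A]_{k\ell}^2.\tag{14}
$$

If $\hat A$ is an equilibrium, then $\hat A^2=\hat A$ by (14). Since $\hat A$ is primitive, it equals $\mathbb 1p^T$, and so the network is complete. Conversely, on a complete network $\hat A^2=\hat A$, and $\Gamma(\hat A)=\hat AS$ has constant rows. This establishes the next result.

*Theorem 4.1 (Relative-Variance Rule):* For every connected undirected network and all positive $s_1,\dots,s_N$, the matrix $\hat A$ is an equilibrium of (6) if and only if the network is complete. On any other network, no solution of (6) converges to $\hat A$ as $\tau\to\infty$.

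### B. A Ring of Identical Nodes

Take a ring of $N\ge4$ nodes with $S=sI$, and start from the uniform weights, which here equal $\hat A$. By symmetry, $A(\tau)=I-b(\tau)\mathcal L$, where $\mathcal L$ is the graph Laplacian. For symmetric $A$, the series (5) sums to $K=2s(I+A)^{-1}$. Therefore $db/d\tau$ is a positive multiple of

$$
\operatorname{Tr}(\Gamma\mathcal L)=2s\sum_{j=1}^N\lambda_j\frac{1-b\lambda_j}{2-b\lambda_j},\qquad\lambda_j=2-2\cos\frac{2\pi j}N.
$$

This function is strictly decreasing on $[0,1/3]$. It is positive at $0$ and, by (14), negative at $1/3$. Thus $b(\tau)$ converges to its unique zero in this interval. As $N\to\infty$, the average of the summands tends to $2-((1-2b)^{-1/2}-1)/b$, which vanishes at $2b=(\sqrt5-1)/2$. The learned self-weight therefore tends to

$$
\frac{3-\sqrt5}2\approx0.382,
$$

in place of $1/3$. On the ring this deviation leaves $p$ uniform. We show next that, without symmetry, such deviations can accumulate.

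## V. CAPTURE BY NOISY NODES

This section constructs long networks on which (6) moves the Perron vector to one end. The main difficulty is that $K(A)$ depends on all the weights in the network, so we need estimates that are uniform in its length.

### A. A Resolvent Bound

The following bound is proved in the Appendix.

*Lemma 5.1:* Let $A$ be a tridiagonal stochastic matrix whose three diagonals are positive. Let $|z|=1$, $\operatorname{Re}z\ge0$, and $z\ne1$, and let $\nu$ be row $k$ of $(I-zA)^{-1}$. Then

$$
\sum_ja_{jj}|(1-z)\nu_j|^2\le7.
$$

For $\ell\ge k$, the part of this sum with $j>\ell$ is at most $7\prod_{k<j\le\ell}\big(1-a_{jj}|1-z|^2/8\big)$. The mirror-image bound holds to the left of $k$.

### B. Two Network Families

Let $\kappa$ be a large integer. Consider *positions* $k=0,1,\dots,5P$, and let $h_k=0,1,2,3,3$ for $k\equiv0,1,2,3,4\pmod5$, respectively. Choose $G\ge1$ and slowly varying levels $\beta_k$ with

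$$
1\le\beta_k\le G,\qquad\big|\log(\beta_{k+1}/\beta_k)\big|\le\frac1{\kappa G^2}.\tag{15}
$$

Place $m_k$ nodes of noise variance $\sigma_k^2$ at position $k$. Two nodes are neighbors if their positions differ by at most one. All nodes have the same regressor covariance $R_u$. We use two choices.

- **Line network:** $m_k=1$ and $\sigma_k^2=\kappa^{h_k}\beta_k$, initialized at the relative-variance rule.
- **Clustered network:** $m_k=\kappa^{3-h_k}$ and $\sigma_k^2=\kappa^3\beta_k$, initialized at the uniform weights, as in the simulations of [1].

Rescaling $\tau$, we may take $\operatorname{Tr}R_u=1$.

Both cases reduce to one system on positions. Let $\Theta$ be the node-by-position membership matrix and $\Theta^+=\operatorname{diag}\{1/m_k\}\Theta^T$. Mark node-level matrices by the subscript $\mathrm n$. The initial weights have the form $A_{\mathrm n}=\Theta A\Theta^+$, with $A$ tridiagonal and stochastic. From now on, $S$ denotes the diagonal matrix with entries

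$$
s_k=\sigma_k^2/m_k=\kappa^{h_k}\beta_k.
$$

Since $\Theta^+\Theta=I$ and $\Theta^+S_{\mathrm n}=S\Theta^T$, we have $A_{\mathrm n}^iS_{\mathrm n}(A_{\mathrm n}^j)^T=\Theta A^iS(A^j)^T\Theta^T$ for $i\ge1$ and $j\ge0$. Hence $\Gamma_{\mathrm n}=\Theta\Gamma\Theta^T$, where $\Gamma$ is given by (5) for $A$ and $S$. The form $\Theta A\Theta^+$ is therefore preserved by (6), and

$$
\frac{da_{k\ell}}{d\tau}=-\frac\alpha\varepsilon\Big(\min_j\frac{a_{kj}}{m_j}\Big)m_\ell\Big(\Gamma_{k\ell}-\frac{\sum_jm_j\Gamma_{kj}}{\sum_jm_j}\Big),\tag{16}
$$

where $j$ and $\ell$ range over the positions within distance one of $k$. The node-level Perron vector is $p(A)^T\Theta^+$, so (4) becomes $J=\sum_kp_k^2s_k$.

Call the multiples of five *anchors*. Let $f(k)$ be the position within distance one of $k$ that has the smallest $s$, and put $t_k\triangleq s_{f(k)}$. Thus $f(k)=k$ at anchors, $f(k)=k-1$ for $k\equiv1,2,3$, and $f(k)=k+1$ for $k\equiv4$. The nonzero entries $a_{k\ell}$ with $\ell\ne f(k)$ are called *free*, and we write them as

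$$
a_{k\ell}=x_{k\ell}\,t_k/s_\ell.
$$

Let $\Omega$ be the region in which all $x_{k\ell}\in[1/8,2]$. Put $\delta\triangleq\kappa^{-1/4}$, and write $a\simeq b$ for $a=b+O(\delta)$. In this subsection and the next two, all implied constants are absolute.

Both initializations have $x_{k\ell}=1+O(1/\kappa)$. Throughout $\Omega$,

$$
a_{kf(k)}=1+O(1/\kappa),\qquad a_{k\ell}=O(1/\kappa)\ \text{ and }\ a_{k\ell}t_\ell=O(t_k/\kappa)\ \text{ for free entries}.\tag{17}
$$

The last bound holds because a free entry never points to an anchor, so that $t_\ell=O(s_\ell/\kappa)$.

### C. Covariance of the Increments

Let $E$ be the diagonal indicator matrix of the anchors.

*Lemma 5.2:* In $\Omega$, we have $S^{-1/2}KS^{-1/2}\simeq2I-E$ entrywise.

*Proof:* Write $S^{-1/2}AS^{1/2}=E+Z$. The matrix $Z$ is tridiagonal with entries $O(\kappa^{-1/2})$, so $|Z|=O(\delta^2)$. By (5) and Parseval's identity, $S^{-1/2}KS^{-1/2}$ is the average of $HH^*$ over the unit circle, where

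$$
H(z)=(1-z)(I-zE-zZ)^{-1}.
$$

Let $H_0=E+(1-z)(I-E)$. The average of $H_0H_0^*$ is $2I-E$. For $|1-z|\ge\delta$, we have $|(I-zE)^{-1}|\le1/\delta$, and hence

$$
H=H_0\big(I-zZ(I-zE)^{-1}\big)^{-1}=H_0+O(\delta).
$$

It now suffices to show that the squared norm of each row of $H$ has integral $O(\delta)$ over the arc $|1-z|<\delta$.

Let $y$ be row $k$ of $H$. Multiplying $H(I-zE-zZ)=(1-z)I$ on the right by $I-E$ gives $|y(I-E)|\le2+|Z||y|$. Hence $|y|\le2|yE|+4$. With $\nu$ as in Lemma 5.1,

$$
|yE|^2\le\sum_{\text{anchors }j}\frac{\beta_j}{\beta_k}\,|(1-z)\nu_j|^2.
$$

By (15), the ratio $\beta_j/\beta_k$ is at most $e^2$ when $|j-k|\le\lceil\kappa G^2\rceil$, and at most $G$ otherwise. Every fifth position is an anchor and has $a_{jj}\ge1/2$. Lemma 5.1 therefore gives

$$
|y|^2\le C+CG\exp\big(-\kappa G^2|1-z|^2/C\big).
$$

The integral over the arc is $O(\delta+\kappa^{-1/2})=O(\delta)$. ∎

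To follow (16), we need $\Gamma_{k\ell}$ on the finer scale $t_k$. For each free entry, define

$$
y_{k\ell}\triangleq(\Gamma_{k\ell}-\Gamma_{kf(k)})/t_k.
$$

Number the positions of any one period $0,\dots,5$. The next lemma verifies Table I, in which $x^o$ is the point where all the listed expressions vanish.

**TABLE I. Gradients and Limiting Values of the Free Entries**

| $k\ell$ | $y_{k\ell}$ up to $O(\delta)$ | $x^o_{k\ell}$ |
|---|---|---|
| 01 | $x_{01}-1$ | $1$ |
| 11 | $2x_{11}-x_{01}-1$ | $1$ |
| 12 | $2x_{12}-x_{11}+x_{01}-1$ | $1/2$ |
| 22 | $2x_{22}-3$ | $3/2$ |
| 23 | $2x_{23}-x_{22}-2$ | $7/4$ |
| 33 | $2x_{33}-3$ | $3/2$ |
| 34 | $2x_{34}-2$ | $1$ |
| 44 | $2x_{44}-x_{54}-1$ | $1$ |
| 43 | $2x_{43}-1$ | $1/2$ |
| 54 | $x_{54}-1$ | $1$ |

*Lemma 5.3:* The expressions in Table I hold throughout $\Omega$, in every period.

*Proof:* It follows from (5) that

$$
K=L+F,\qquad L\triangleq AKA^T,\qquad F\triangleq2S-AS-SA^T.\tag{18}
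$$

Let $D=\operatorname{diag}\{\beta_k^{1/2}\}$, and replace $A$, $S$, $K$ by $D^{-1}AD$, $D^{-1}SD^{-1}$, $D^{-1}KD^{-1}$. This preserves (17), (18), and the conclusion of Lemma 5.2. For $|k-\ell|\le1$, it changes $x_{k\ell}$ and $\Gamma_{k\ell}/t_k$ by factors $1+O(1/\kappa)$. The rest of the proof does not use stochasticity of $A$, so we may take $\beta_k\equiv1$. Over one period, then,

$$
s=(1,\kappa,\kappa^2,\kappa^3,\kappa^3,1),\qquad t=(1,1,\kappa,\kappa^2,1,1).
$$

Row $k$ of $AS^{1/2}/\sqrt{t_k}$ is within $O(\delta^2)$ of the unit vector at $f(k)$. Lemma 5.2 therefore gives

$$
\frac{L_{k\ell}}{\sqrt{t_kt_\ell}}\simeq[2I-E]_{f(k)f(\ell)},\qquad\frac{\Gamma_{kf(k)}}{t_k}\simeq\begin{cases}1,&k\equiv0,1,4,\\2,&k\equiv2,3.\end{cases}\tag{19}
$$

We next bound $U\triangleq\max_{k,\ell}|L_{k\ell}|/t_k$. Since $F_{j\ell}=O(s_j)$ and $a_{kj}s_j=O(t_k)$, we have $[AF]_{k\ell}=O(t_k)$. Use $\Gamma=AL+AF$ and $L=\Gamma A^T$, together with (17) and $t_{f(k)}\le t_k$. Up to errors $O((1+U)t_k/\kappa)$, these give

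$$
L_{k\ell}=\Gamma_{kf(\ell)}=L_{f(k)f(\ell)}+[AF]_{kf(\ell)}.\tag{20}
$$

Three applications of $f$ take any pair of positions to a pair of anchors, where $L=O(1)$ by (19). Thus $U\le C+C(1+U)/\kappa$, and $U=O(1)$.

We can now compute the entries of $K$ near the diagonal. Lemma 5.2 gives $K_{kk}/s_k\simeq2$ at non-anchors. For adjacent positions, (18), (19), and $U=O(1)$ give

$$
K_{01}\simeq-x_{01},\quad K_{54}\simeq-x_{54},\quad K_{12}/\kappa\simeq-1,\quad K_{23}/\kappa^2\simeq-1,\quad K_{34}=O(\kappa^2).
$$

At distance two, $K$ and $L$ agree. Hence $K_{13}$, $K_{42}$, and the entry joining the two neighbors of an anchor are all $O(1)$. Expanding $\Gamma=AK$, we find

$$
\Gamma_{01}\simeq K_{01}+a_{01}K_{11}\simeq x_{01},\qquad\Gamma_{54}\simeq x_{54}.
$$

Two more entries follow from (20). First, $K_{02}=L_{02}\simeq\Gamma_{01}\simeq x_{01}$. Second, $[AF]_{5\ell}=0$ for $\ell\le2$, so $K_{53}=L_{53}\simeq L_{52}\simeq L_{51}\simeq L_{50}\simeq0$. Substituting these values into $\Gamma=AK$ yields

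$$
\begin{aligned}
\Gamma_{11}&\simeq2x_{11}-x_{01},&\Gamma_{12}&\simeq2x_{12}-x_{11}+x_{01},\\
\Gamma_{22}/\kappa&\simeq2x_{22}-1,&\Gamma_{23}/\kappa&\simeq2x_{23}-x_{22},\\
\Gamma_{33}/\kappa^2&\simeq2x_{33}-1,&\Gamma_{34}/\kappa^2&\simeq2x_{34},\\
\Gamma_{44}&\simeq2x_{44}-x_{54},&\Gamma_{43}&\simeq2x_{43}.
\end{aligned}
$$

Subtracting the values of $\Gamma_{kf(k)}/t_k$ in (19) gives the table. ∎

### D. Evolution of the Weights

Let $\ell$ and $\ell'$ index the free entries of row $k$. Equation (16) can be written as

$$
\frac{dx_{k\ell}}{d\tau}=-\omega_{k\ell}\,(y_{k\ell}-\theta_{k\ell}\,y_{k\ell'}),\qquad\theta_{k\ell}=\frac{m_{\ell'}}{m_{f(k)}+m_{\ell'}}\le\frac12,\tag{21}
$$

where

$$
\omega_{k\ell}=\frac\alpha\varepsilon\Big(\min_j\frac{a_{kj}}{m_j}\Big)m_\ell s_\ell\,\frac{m_{f(k)}+m_{\ell'}}{\sum_jm_j}.
$$

The two end rows have only one free entry, and there we set $m_{\ell'}=0$. In $\Omega$, we have $\omega_{k\ell}\ge\omega_0$ for some $\omega_0>0$ that depends only on $\kappa$ and $\alpha/\varepsilon$. Put $e=x-x^o$, and follow the solution for as long as it remains in $\Omega$.

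In an anchor row, let $W$ be the largest $|e_{k\ell}|$. By Table I and (21), $W$ decreases whenever $W>C\delta$. It starts at $O(1/\kappa)$, so it remains $O(\delta)$.

In any other row, let $e_1$ refer to the diagonal entry and $e_2$ to the other free entry. The bound on the anchor rows reduces Table I to

$$
y_1\simeq2e_1,\qquad y_2\simeq2e_2-\chi e_1,\qquad\chi\in\{0,1\}.
$$

Define $W^\pm\triangleq\max\{0,\pm\frac32e_1,\pm e_2\}$, and suppose that $W^+>0$. If the maximum is attained by $\frac32e_1$, then for $0\le\theta\le\frac12$,

$$
y_1-\theta y_2\simeq(2+\theta\chi)e_1-2\theta e_2\ge W^+/3.
$$

If it is attained by $e_2$, then

$$
y_2-\theta y_1\simeq2e_2-(\chi+2\theta)e_1\ge2W^+/3.
$$

The same argument applies to $W^-$ with the signs reversed. Hence the upper right derivative of $W^\pm$ is at most $-\omega_0W^\pm/4$ whenever $W^\pm\ge C\delta$, and so

$$
W^\pm(\tau)\le\max\{W^\pm(0)\exp(-\omega_0\tau/4),\,C\delta\}.\tag{22}
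$$

Initially, $(W^+,W^-)\simeq(\frac12,0)$ in rows 1 and 4, and $(W^+,W^-)\simeq(0,\frac34)$ in rows 2 and 3. By (22) and Table I, every $x_{k\ell}$ stays within $O(\delta)$ of $[\frac14,\frac74]$. For large $\kappa$, the solution therefore never reaches the boundary of $\Omega$, and it exists for all $\tau\ge0$. Moreover, $x\simeq x^o$ for all $\tau\ge\tau_0\triangleq(\log\kappa)/\omega_0$.

A tridiagonal stochastic matrix satisfies $p_ka_{k,k+1}=p_{k+1}a_{k+1,k}$. Over one period the powers of $\kappa$ cancel, and for $\tau\ge\tau_0$ we obtain

$$
\frac{p_5}{p_0}=\frac{a_{01}a_{12}a_{23}a_{34}a_{45}}{a_{10}a_{21}a_{32}a_{43}a_{54}}\simeq\frac{x_{01}x_{12}x_{23}x_{34}}{x_{43}x_{54}}\simeq\frac74.\tag{23}
$$

At $\tau=0$, this ratio was $1+O(1/\kappa)$.

For a non-anchor $k$, we have $p_k=p_{f(k)}a_{f(k)k}/a_{kf(k)}=O(p_{f(k)}/\kappa)$. The anchors thus carry total mass $1-O(1/\kappa)$. By (23), their masses grow geometrically, so $p_{5P}\ge\frac37-O(\delta)\ge\frac25$ for large $\kappa$. It follows that $J\ge p_{5P}^2s_{5P}\ge\frac4{25}\beta_{5P}$. Theorem 3.2 now gives the main result.

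*Theorem 5.4 (Capture):* There is an absolute integer $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $P\ge1$, and $G\ge1$, and let the levels satisfy (15). Consider the line network or the clustered network, with the initialization stated in Section V-B and under Assumption 2.1. Then the solution of (6) stays in $\mathcal A$ for all $\tau\ge0$. There is a time $\tau_0$, depending only on $\kappa$, $\alpha/\varepsilon$, and $\operatorname{Tr}R_u$, after which the nodes at the last position carry at least $2/5$ of the Perron vector. For every fixed $\tau\ge\tau_0$, the CTA and ATC outputs of every node $k$ satisfy

$$
\lim_{\mu\to0}\frac{2}{\mu M}\,\mathrm{MSD}_k\big(\lfloor\tau/\mu^2\rfloor\big)\ge\frac4{25}\,\beta_{5P}.\tag{24}
$$

### E. Comparison With Static Combiners

Fix $\kappa=\kappa_0$, so that all degrees are bounded by an absolute constant. We call the left-hand side of (24) the *normalized MSD*. Its counterparts are $J(A)$ for a static combiner and $\sigma_k^2$ for a node working alone.

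*Corollary 5.5:* In the setting of Theorem 5.4, the following hold for every $\tau\ge\tau_0$.

a) There are arbitrarily large clustered networks of identical nodes, with noise variance $\sigma^2$, on which the adaptive combiner has normalized MSD at least $4\sigma^2/(25\kappa_0^3)$. Keeping the initial uniform weights gives $O(\sigma^2/N)$.

b) For every $\Lambda\ge1$, there are arbitrarily large line networks and clustered networks on which all but $O(1)$ nodes have normalized MSD greater than $\Lambda$ times their noncooperative value. The same inequality holds for the network averages. The uniform and relative-variance rules both give $O(1/N)$. The implied constants and the range of the noise variances depend only on $\Lambda$.

*Proof:* For a), take $\beta_k\equiv1$, so that $\sigma^2=\kappa^3$. For b), take

$$
G=7\Lambda\kappa^3,\qquad\beta_k=\max\Big\{1,\ G\exp\Big(-\frac{5P-k}{\kappa G^2}\Big)\Big\}.
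$$

These levels satisfy (15), and the right-hand side of (24) is $1.12\,\Lambda\kappa^3$. All but at most $1+\kappa G^2\log G$ positions have $\beta_k=1$, and hence $\sigma_k^2\le\kappa^3$. The average noise variance is therefore at most $\kappa^3+O(1/N)$, which gives the claim about averages for large $N$. The bounds for the static rules were noted after (4). ∎

*Remark 5.6:* Part b) is caused by the use of increments. Suppose that the regressors are white Gaussian, and that at each time every node chooses deterministic weights that minimize the true MSD of its combination, as in the problem first posed in [1]. Keeping its own estimate is a feasible choice. The MSD after adaptation is a nondecreasing affine function of the MSD before it. By induction, no node then does worse than it would alone. Increments, in contrast, suppress slowly varying errors, and Lemma 5.2 shows that distant noisy nodes have almost no effect on them.

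## VI. CONCLUSION

For small stepsizes, the adaptive combiner of [1] follows equation (6) while the solution stays positive. The relative-variance rule is an equilibrium of this equation only on complete networks. In our examples, each learned weight stays within a constant factor of that rule, but the factors multiply along the network. This removes the order-$N$ gain from cooperation and can make cooperation arbitrarily harmful.

The results let $\mu\to0$ for a fixed network and a fixed, arbitrarily large $\tau$. They do not describe the limit $i\to\infty$ at fixed $\mu$. The examples are constructed, and we have not estimated $\kappa_0$. Whether weak random variations of the noise profile cause the same failure on long networks remains open.

## APPENDIX: PROOF OF LEMMA 5.1

The argument uses the continued-fraction recursion familiar from ladder networks. Put $\lambda=1/z-1$, so that $|\lambda|=|1-z|\le\sqrt2$ and $\operatorname{Re}(1/\lambda)=-1/2$. After complex conjugation if necessary, $\arg\lambda\in(\pi/2,3\pi/4]$. Let $\mathcal C$ be the convex cone generated by $1$ and $\lambda$.

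Write $b_j=a_{j,j+1}$ and $d_j=a_{j,j-1}$. Define the flux $\Phi_j=b_j\nu_j-d_{j+1}\nu_{j+1}$, taken to be zero beyond the two ends. The equation defining $\nu$ reads

$$
\lambda\nu_j+\Phi_j-\Phi_{j-1}=\begin{cases}1/z,&j=k,\\0,&j\ne k.\end{cases}\tag{25}
$$

We claim that, for $j\ge k$, there are numbers $Y_j$ with

$$
\Phi_j=Y_j\nu_j,\qquad Y_j\in\mathcal C,\qquad|Y_j|\le\sqrt2,\qquad\operatorname{Re}(Y_j/\lambda)\ge-b_j/2.
$$

At the right end, $Y_j=0$ works. Suppose that the claim holds at some $j>k$, and put $w=\lambda+Y_j\in\mathcal C\setminus\{0\}$. By (25), $\Phi_{j-1}=w\nu_j$, and hence $b_{j-1}\nu_{j-1}=(d_j+w)\nu_j$. We may therefore take

$$
Y_{j-1}=\frac{b_{j-1}w}{d_j+w},\qquad\text{so that}\qquad\frac{Y_{j-1}}\lambda=b_{j-1}\Big(\frac1\lambda-\frac{d_j}{\lambda(d_j+w)}\Big).
$$

Since $0\le\arg(d_j+w)\le\arg w\le3\pi/4$, we have $Y_{j-1}\in\mathcal C$ and $|d_j+w|\ge|w|/\sqrt2$. The argument of $\lambda(d_j+w)$ lies in $[\pi/2,3\pi/2]$, so its reciprocal has nonpositive real part. This proves the claim.

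For $j>k$, it follows that

$$
|\Phi_{j-1}|^2-|\Phi_j|^2=|\lambda\nu_j|^2\big(1+2\operatorname{Re}(Y_j/\lambda)\big)\ge a_{jj}|\lambda\nu_j|^2\ge\frac{a_{jj}|\lambda|^2}8|\Phi_{j-1}|^2,\tag{26}
$$

where the last step uses $|\lambda+Y_j|^2\le8$. Summing the first inequality over $j>\ell$ bounds the corresponding tail by $|\Phi_\ell|^2$. The second inequality gives

$$
|\Phi_\ell|^2\le|\Phi_k|^2\prod_{k<j\le\ell}\big(1-a_{jj}|\lambda|^2/8\big).
$$

The same reasoning applies to the left of $k$, where $-\Phi_{k-1}=Y'\nu_k$ with $Y'\in\mathcal C$.

Finally, (25) at $j=k$ gives $|(\lambda+Y_k+Y')\nu_k|=1$. The three summands lie in a cone of opening at most $3\pi/4$. Projecting onto its bisector yields

$$
|\lambda\nu_k|+|\Phi_k|+|\Phi_{k-1}|\le\frac1{\cos(3\pi/8)}<\sqrt7.
$$

Both assertions of the lemma follow. ∎
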